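\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\hub}{hub}

\title{\bfseries How local is local Lipschitz continuity?\\
Distributed linesearch and the hitting time of the network}
\author{Claude}
\date{Autonomous unpublished manuscript}

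\begin{document}
\maketitle

\begin{abstract}
We ask on how large a ball the gradients must be controlled for the distributed
proximal-gradient method of Atenas, Dao and Tam, with its summation linesearch, to
admit an iteration bound. Suppose that the $n$ agents start at a common point within
distance one of a solution, that the primal and dual stepsizes are equal, and that
the agents' gradient bounds on the ball have mean square at most one. We show that
the critical radius is $\sqrt H$, up to a squared logarithm of the condition number
of the network, where $H$ is comparable to the maximal hitting time of the network.
Above this radius, no iterate or trial point leaves the ball. Below it, on every
network and for every admissible stepsize growth rule that depends only on the
stepsize history, there are smooth convex problems whose gradients are
$O(H^4)$-Lipschitz on the ball and which need arbitrarily many iterations to reach
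a fixed residual. The radius is $\Theta(n)$ on rings and $\Theta(\sqrt n)$ on
complete networks, even if every individual gradient bound is at most one. In
particular, if the local Lipschitz constants may grow exponentially with distance,
then the method can need $\exp(\Omega(\sqrt n))$ iterations on a complete network,
in dimension polynomial in $n$.
\end{abstract}

\paragraph{Keywords:} Backtracking linesearch, distributed optimisation, hitting
time, locally Lipschitz gradients, lower bounds, primal-dual algorithm.

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C25, 68W15, 90C60, 65K05.

\section{Introduction}

Consider $n\geq2$ agents, placed at the vertices of a connected graph, whose common
goal is to solve
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \sum_{i=1}^n\big(f_i(x)+h_i(x)\big).
\end{equation}
Agent $i$ holds a proper lower semicontinuous convex function $f_i$ and a convex
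function $h_i$ with locally Lipschitz gradient. The classical method PG-EXTRA
\cite{SLWY} needs a global Lipschitz constant to set its stepsize. Building on the
linesearch of Malitsky and Pock \cite{MP}, Atenas, Dao and Tam \cite{ADT} removed
this requirement. They proved convergence and an ergodic $O(1/k)$ rate. The constant
in this rate involves the smallest stepsize, and hence a Lipschitz constant of the
gradients on a bounded set containing the iterates and trial points.

The strength of such a guarantee depends on the size of that set. The centralised
proximal-gradient method with linesearch is Fej\'er monotone \cite{BN}, so it never
moves further from its starting point than twice the distance to a solution. In the
distributed method, Fej\'er monotonicity holds only for the stacked primal-dual
variable. For data of unit size, it confines each agent to a ball of radius
$O(\sqrt{n/\lambda_2})$, where $\lambda_2$ is the spectral gap of the network.
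Other adaptive primal-dual and decentralised methods are also analysed through
Lipschitz constants on bounded sets containing the trajectory
\cite{LTSP,CKS1,CKS2,ADTT}. We are not aware of a result showing how large these
sets have to be. The closest negative result we know is that of Hong, Zeng, Zhang
and Sun \cite{HZZS}, which concerns divergence of decentralised methods on
nonconvex problems.

We answer this question for the summation linesearch of \cite{ADT}. The relevant
quantity is the number $H\geq n-1$ defined in \eqref{H}, which for a nonnegative
mixing matrix is within a factor of two of the maximal hitting time of the random
walk. Let $\kappa$ be the condition number of the network. Under the normalisation
of Section~\ref{ss:distributed} (common starting point, a solution within distance
one, gradient bounds of mean square at most one on the ball), our results are the
following.
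\begin{enumerate}
\item Control of the data on a ball of radius $C\sqrt H\log^2(2\kappa)$ gives an
iteration bound, whatever the data are outside it (Theorem~\ref{th:upper}). On a
ring, the radius $O(n)$ suffices, whereas Fej\'er monotonicity gives $O(n^{3/2})$.
\item On every network, control on a ball of radius $c\sqrt H$, with Lipschitz
constant $O(H^4)$, gives no iteration bound (Theorem~\ref{th:lower}). Here the first
trial stepsize may follow any admissible rule based on the stepsize history, and
the dimension grows logarithmically with the number of iterations.
\item On rings and complete networks, (ii) holds even when each agent's gradient is
bounded by one on the ball. On the complete network, the cause is a resonance that
carries one agent to distance $\Omega(\sqrt n)$. The Fej\'er radius of \cite{ADT}
therefore cannot be improved there by more than a constant factor.
\end{enumerate}

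Section~\ref{s:prelim} fixes notation and recalls the algorithm. The upper bound is
proved in Section~\ref{s:upper} and the lower bound in Section~\ref{s:lower}.
Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{General definitions and notations}

Vectors carry the Euclidean norm and stacked variables the Frobenius norm. We write
$B(x,r)$ for an open ball, $e_k$ for a coordinate vector, $\mathbf1$ for the vector
of ones and $\dagger$ for the pseudoinverse. For a differentiable convex function
$h$, set
\[
D_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle\geq0 .
\]
Given $G,\Lambda>0$, let $\hub_{G,\Lambda}(s)$ equal $\Lambda s^2/2$ for
$0\leq s\leq G/\Lambda$ and $Gs-G^2/(2\Lambda)$ for larger $s$. If $S$ is nonempty,
closed and convex, then $\hub_{G,\Lambda}\circ\dist(\cdot,S)$ is a Moreau envelope
of $G\dist(\cdot,S)$. It is therefore convex and $G$-Lipschitz, with
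$\Lambda$-Lipschitz gradient.

The next lemma is an elementary case of smooth convex interpolation \cite{THG}.
Squared distances to polytopes are used in a similar way in \cite{GTD} to prescribe
trajectories of the heavy-ball method.

\begin{lemma}\label{l:interp}
Let $(x^k,g^k)$ be finitely many pairs with $\|g^k\|\leq G$, let $Z$ be a set, and
let $\mu>0$. Suppose that $\langle g^k,z-x^k\rangle\leq-\mu$ for every $k$ and every
$z\in Z\cup\{x^l:l\neq k\}$. Then there is a convex $G$-Lipschitz function
$\chi\geq0$ with $(2G^2/\mu)$-Lipschitz gradient such that $\chi=0$ on $Z$,
$\nabla\chi(x^k)=g^k$ and $\chi(x^k)\leq\mu/4$.
\end{lemma}

\begin{proof}
Put $\Lambda=2G^2/\mu$ and $\pi^k=x^k-g^k/\Lambda$. Let $S$ be the closed convex
hull of $Z$ and the points $\pi^k$. Then
$\langle g^k,z-\pi^k\rangle\leq-\mu+2G^2/\Lambda=0$ for all $z\in S$, so $\pi^k$ is
the projection of $x^k$ onto $S$. Take $\chi=\hub_{G,\Lambda}\circ\dist(\cdot,S)$.
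\end{proof}

\subsection{Distributed optimisation}\label{ss:distributed}

Let $W$ be a mixing matrix. That is, $W$ is symmetric and supported on the graph,
$-I\prec W\preceq I$, and $\ker(I-W)=\R\mathbf1$. Set $U=((I-W)/2)^{1/2}$, let
$0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n<1$ be the eigenvalues of $U^2$, and
define
\begin{equation}\label{H}
\kappa=\lambda_n/\lambda_2,\qquad H=n\max_i\|U^\dagger e_i\|^2 .
\end{equation}
If $W$ has nonnegative entries, then $n\|U^\dagger e_i\|^2/2$ is the expected time
for the chain $W$ to hit $i$ from a uniformly random vertex. Hence
$t_{\rm hit}\leq H\leq2t_{\rm hit}$, where $t_{\rm hit}$ is the maximal expected
hitting time \cite[Chapter~10]{LP}. The proofs do not use this interpretation.

The rows of $\bx\in\R^{n\times d}$ are denoted by $x_i$ and their mean by $\bar x$.
Since $H\geq\operatorname{tr}(U^\dagger)^2$ and
$x_i-\bar x=(U\bx)^\top U^\dagger e_i$, we have
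\begin{equation}\label{Hfacts}
H\geq\max\Big\{\frac1{\lambda_2},\frac{n-1}{\lambda_n}\Big\},\qquad
\|x_i-\bar x\|\leq\sqrt{H/n}\,\|U\bx\| .
\end{equation}
The \emph{complete network} has $W=\mathbf1\mathbf1^\top/n$, so $\kappa=1$ and
$H=2(n-1)$. The \emph{ring} has $n\geq3$ and weight $1/3$ on each edge and loop.
There the eigenvalues of $U^2$ are $\frac23\sin^2(\pi l/n)$ for $0\leq l<n$, every
spectral projection has constant diagonal, and $H$, $\kappa$ and $1/\lambda_2$ are
all of order $n^2$.

Write $f(\bx)=\sum_if_i(x_i)$ and $h(\bx)=\sum_ih_i(x_i)$. The algorithm of
\cite[Section~4]{ADT} has parameters $\tau_0,\beta>0$ and
$\rho,\gamma,\delta_K,\delta_L\in(0,1)$ with $\delta_K+\delta_L<1$. Multiplying the
stepsizes, the dual variable, $f$ and $h$ by $\sqrt\beta$ reduces it to the case
$\beta=1$, which we assume throughout. All agents start at the same point $x^0$, so
the rows of $\bx^1$ equal $x^0$ and $\by^1=0$. The trial point for a stepsize $t$ is
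\begin{equation}\label{trial}
\bx^k(t)=\prox_{tf}\big(\bx^k-t[\nabla h(\bx^k)+U\by^k+tU^2\bx^k]\big).
\end{equation}
The linesearch tries $t=\rho^j\tau_{k(0)}$ for $j=0,1,\dots$, where
\[
\tau_{k(0)}=\min\big\{\sqrt{\delta_K/\lambda_n},\ \alpha_k\tau_{k-1}\big\},\qquad
1\leq\alpha_k\leq\sqrt{1+\gamma\theta_{k-1}},
\]
$\theta_0=1$ and $\theta_k=\tau_k/\tau_{k-1}$. It returns the first value $t=\tau_k$
that passes the \emph{summation test}
\begin{equation}\label{test}
t\,D_h(\bx^k(t),\bx^k)\leq\frac{\delta_L}2\|\bx^k(t)-\bx^k\|^2 .
\end{equation}
The new iterate is
\begin{equation}\label{update}
\bx^{k+1}=\bx^k(\tau_k),\qquad\by^{k+1}=\by^k+\tau_kU\bx^{k+1}.
\end{equation}
In an implementation, the agents store $U\by^k$ in place of $\by^k$. By induction,
$\theta_k\leq\alpha_k\leq2$. We write $\bz=(\bx,\by)$ and $U\bz=(U\bx,U\by)$.
Progress is measured by the residual per agent,
\[
\res_k=\Big(\frac{\|p_k\|^2+\|U\bx^k\|^2}n\Big)^{1/2},\qquad\text{where}\quad
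p_k=\frac{\bx^k-\bx^{k+1}}{\tau_k}.
\]
It vanishes exactly when $\bz^k$ is a saddle point of
$(f+h)(\bx)+\langle U\by,\bx\rangle$.

\begin{definition}\label{d:regular}
Problem \eqref{problem}, with starting point $x^0$, is \emph{$(r,L)$-regular} if
\begin{enumerate}
\item it has a solution $\hat x$ with $\|\hat x-x^0\|\leq1$;
\item on $B(x^0,r)$, the functions $f_i$ and $h_i$ are finite and $G_i$-Lipschitz,
where $\sum_iG_i^2\leq n$;
\item on $B(x^0,r)$, every $\nabla h_i$ is $L$-Lipschitz.
\end{enumerate}
It is \emph{uniformly} $(r,L)$-regular if, in addition, $G_i\leq1$ for every $i$.
\end{definition}

Replacing each function $\phi$ by $s^2\phi(\cdot/s)$ multiplies lengths and
gradients by $s$ and preserves Lipschitz constants of gradients. We call this
\emph{scaling by $s$}. Thus the constant in (ii) only fixes the unit of length.

\section{Confinement of the iterates}\label{s:upper}

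In this section, $C$ denotes constants that depend only on $\delta_K$ and
$\delta_L$. In view of \eqref{Hfacts}, we aim to show that $\|U\bx^k\|$ never
greatly exceeds $\sqrt n$. We compare the iterates with an \emph{implicit sequence}
$(\tilde\bz^k)_{k\geq j}$. This is a sequence generated by \eqref{trial} and
\eqref{update} with the same stepsizes $\tau_k$, but with $(f,h)$ replaced by
$(F,0)$, where $F=f+h$. By the optimality condition of the proximal step,
\begin{equation}\label{zeta}
\begin{aligned}
p_k&=\zeta_k+U\by^k+\tau_kU^2\bx^k,&\zeta_k&\in\partial f(\bx^{k+1})+\nabla h(\bx^k),\\
\tilde p_k&=\xi^{k+1}+U\tilde\by^k+\tau_kU^2\tilde\bx^k,&\xi^{k+1}&\in\partial F(\tilde\bx^{k+1}).
\end{aligned}
\end{equation}
Part (i) of the next lemma is a form of the descent estimate in \cite{MP,ADT}.
Part (ii) is an analogue of the monotonicity of the proximal point residual
\cite{BL}.

\begin{lemma}\label{l:compare}
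Let $(\tilde\bz^k)_{k\geq j}$ be an implicit sequence and let
$\xi^j\in\partial F(\tilde\bx^j)$. Then, for $k\geq j$, the following hold.
\begin{enumerate}
\item We have
\begin{multline*}
\|\bz^{k+1}-\tilde\bz^{k+1}\|^2
+\tau_k^2\big((1-\delta_K)\|p_k-\tilde p_k\|^2+\|U(\bx^k-\tilde\bx^k)\|^2\big)\\
\leq\|\bz^k-\tilde\bz^k\|^2+2\tau_kD_h(\bx^{k+1},\bx^k).
\end{multline*}
\item The quantity $\|\xi^k+U\tilde\by^k\|^2+\|U\tilde\bx^k\|^2$ is nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau_k$, so that $\tau^2\|U\|^2\leq\delta_K$.

(i) Let $(x,y)$ and $(x^+,y^+)$ be the differences of the two sequences at times $k$
and $k+1$. Let $p=p_k-\tilde p_k$ and $\zeta=\zeta_k-\xi^{k+1}$. Then
\begin{align*}
\|x^+\|^2-\|x\|^2&=-2\tau\langle\zeta+Uy+\tau U^2x,x^+\rangle-\tau^2\|p\|^2,\\
\|y^+\|^2-\|y\|^2&=2\tau\langle y,Ux^+\rangle+\tau^2\|Ux^+\|^2 .
\end{align*}
The right-hand sides add up to
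$-2\tau\langle\zeta,x^+\rangle+\tau^4\|Up\|^2-\tau^2\|p\|^2-\tau^2\|Ux\|^2$.
Moreover, $\zeta_k$ is an $\epsilon$-subgradient of $F$ at $\bx^{k+1}$ with
$\epsilon=D_h(\bx^{k+1},\bx^k)$. Hence $\langle\zeta,x^+\rangle\geq-\epsilon$, and
(i) follows.

(ii) Put $P_k=\xi^k+U\tilde\by^k$, $Q_k=U\tilde\bx^k$ and
$o=\tau U\tilde p_k=Q_k-Q_{k+1}$. Monotonicity of $\partial F$ gives
$\langle\xi^{k+1}-\xi^k,\tilde p_k\rangle\leq0$, that is,
$\|\tilde p_k\|^2\leq\langle P_k,\tilde p_k\rangle+\langle Q_k,o\rangle$. Therefore
\[
\|\tilde p_k\|^2+\|Q_{k+1}\|^2\leq\|P_k\|^2+\|Q_k\|^2+\|o\|^2 .
\]
Finally, $P_{k+1}=\tilde p_k-\tau Uo$, so
$\|P_{k+1}\|^2=\|\tilde p_k\|^2-2\|o\|^2+\tau^2\|Uo\|^2\leq\|\tilde p_k\|^2-\|o\|^2$.
\end{proof}

Suppose that the problem is $(r,L)$-regular with $r>1$. Choose subgradients of
$f_i+h_i$ at $\hat x$ with sum zero, and stack them into $\hat\xi$. Then
$\|\hat\xi\|\leq2\sqrt n$, and
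$\hat\bz=(\mathbf1\hat x^\top,-U^\dagger\hat\xi)$ is a saddle point, hence a
constant implicit sequence. Lemma~\ref{l:compare}(i) and \eqref{test} give
\begin{equation}\label{fejer}
\|\bz^N-\hat\bz\|^2+(1-\delta_K-\delta_L)\,n\sum_{k<N}\tau_k^2\res_k^2
\leq\|\bz^1-\hat\bz\|^2\leq\frac{5n}{\lambda_2}.
\end{equation}
To improve on \eqref{fejer}, we restart the implicit sequence repeatedly. Let
$\Pi_\lambda$ be the spectral projection of $U^2$ associated with $[0,\lambda]$.

\begin{lemma}\label{l:consensus}
Suppose that the problem is $(r,L)$-regular with $r>1$, and that all rows of
$\bx^1,\dots,\bx^N$ lie in $B(x^0,r)$. Then
\[
\forall\lambda\in[\lambda_2,\lambda_n],\qquad
\|\Pi_\lambda U\bz^N\|\leq C\sqrt n\,\log^2(2\lambda/\lambda_2).
\]
\end{lemma}

\begin{proof}
Replace $f_i$ and $h_i$ by their infimal convolutions with $G_i\|\cdot\|$. This
changes neither values nor subgradients on $B(x^0,r)$, and it makes $f$ and $h$
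globally $\sqrt n$-Lipschitz. Thus $\|\zeta_k\|,\|\xi^k\|\leq2\sqrt n$, and
\eqref{zeta} gives, for $k<N$,
\begin{equation}\label{equiv}
\|p_k\|\leq2\|U\bz^k\|+2\sqrt n,\qquad
\|U\bz^k\|\leq2\big(\|p_k\|^2+\|U\bx^k\|^2\big)^{1/2}+2\sqrt n .
\end{equation}
The same bounds hold for an implicit sequence. With $4\sqrt n$ in place of
$2\sqrt n$, they also hold for the difference of the two sequences.

Set $m_k=1+\|U\bz^k\|/\sqrt n$ and $s_j=\sum_{k=j}^{N-1}\tau_k^2$. Start an implicit
sequence at $\tilde\bz^j=\bz^j$. By Lemma~\ref{l:compare}(ii),
\begin{equation}\label{shadow}
\|U\tilde\bz^k\|\leq\|U\bz^j\|+4\sqrt n\qquad(j\leq k\leq N).
\end{equation}
In particular, $\|\tilde p_k\|\leq C\sqrt n\,m_j$. Lipschitz continuity of $h$ and
Young's inequality give
\[
2\tau_kD_h(\bx^{k+1},\bx^k)\leq4\sqrt n\,\tau_k^2\|p_k\|
\leq\tau_k^2\Big(\frac{1-\delta_K}2\|p_k-\tilde p_k\|^2+Cnm_j\Big).
\]
Summing Lemma~\ref{l:compare}(i) and applying \eqref{equiv} to the difference, we
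obtain
\begin{equation}\label{window}
\|\bz^N-\tilde\bz^N\|^2+\sum_{k=j}^{N-1}\tau_k^2\|U(\bz^k-\tilde\bz^k)\|^2
\leq Cnm_js_j .
\end{equation}

We first find an index $j$ with $s_j\leq4/\lambda_2$ and $m_j\leq C$. If
$s_1\leq4/\lambda_2$, take $j=1$, since $m_1=1$. Otherwise, as
$\tau_k^2\leq1/\lambda_n$, the indices $k<N$ with $s_k\leq4/\lambda_2$ have total
weight $\sum\tau_k^2\geq3/\lambda_2$. By \eqref{fejer}, one of them has
$\res_k\leq C$, and then $m_k\leq C$ by \eqref{equiv}.

Now suppose that $s_j>4/\lambda$. The indices $k<N$ with $s_k\leq s_j/2$ have total
weight at least $s_j/2-1/\lambda_n\geq s_j/4$. By \eqref{window}, one of them
satisfies $\|U(\bz^k-\tilde\bz^k)\|^2\leq Cnm_j$. For this $k$, \eqref{shadow} gives
$m_k\leq m_j+C\sqrt{m_j}$, and so $\sqrt{m_k}\leq\sqrt{m_j}+C$. Replace $j$ by $k$
and repeat. After at most $1+\log_2(\lambda/\lambda_2)$ repetitions, we have
$s_j\leq4/\lambda$ and $m_j\leq C\log^2(2\lambda/\lambda_2)$. For this $j$,
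\eqref{shadow} and \eqref{window} yield
\[
\|\Pi_\lambda U\bz^N\|\leq\|U\tilde\bz^N\|+\sqrt\lambda\,\|\bz^N-\tilde\bz^N\|
\leq C\sqrt n\,m_j .\qedhere
\]
\end{proof}

\begin{theorem}[Sufficient radius]\label{th:upper}
There is a constant $C=C(\delta_K,\delta_L)$ with the following property. Suppose
that the problem is $(r,L)$-regular with $r\geq C\sqrt H\log^2(2\kappa)$, or that
the network is the ring and the problem is $(r,L)$-regular with $r\geq Cn$. Then all
rows of all iterates and trial points lie in $B(x^0,r)$. Moreover, for all
$k,N\geq1$,
\[
\tau_k\geq\tau_{\min}:=\min\Big\{\tau_0,\sqrt{\delta_K},\frac{\rho\delta_L}L\Big\}
\qquad\text{and}\qquad
\min_{k\leq N}\res_k^2\leq\frac C{\lambda_2\tau_{\min}^2N}.
\]
\end{theorem}

\begin{proof}
Assume inductively that the rows of $\bx^1,\dots,\bx^N$ lie in the ball. By
\eqref{fejer} and \eqref{Hfacts}, $\|\bar x^N-x^0\|\leq1+\sqrt{5H}$. By
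Lemma~\ref{l:consensus} with $\lambda=\lambda_n$ and \eqref{Hfacts},
\begin{equation}\label{dev}
\|x_i^N-\bar x^N\|\leq C\sqrt H\log^2(2\kappa).
\end{equation}
Compute the trial points of iteration $N$ with the Lipschitz extensions from the
preceding proof. Since $t\leq\lambda_n^{-1/2}$, they satisfy
\begin{equation}\label{move}
\|\bx^N(t)-\bx^N\|\leq2t\big(\|U\bz^N\|+\sqrt n\big)
\leq C\sqrt{n/\lambda_n}\,\log^2(2\kappa)\leq C\sqrt H\log^2(2\kappa).
\end{equation}
If the constant in the statement is large enough, then their rows lie in
$B(x^0,r)$. They are therefore also the trial points of the original problem, which
completes the induction.

On the ring, the middle bound in \eqref{move} is at most $Cn$. To improve
\eqref{dev}, let $E_l$ be the spectral projection of $U^2$ associated with
$[2^l\lambda_2,2^{l+1}\lambda_2)$. Its rank is at most $C2^{l/2}$, so
$n\|U^\dagger E_le_i\|^2\leq C2^{-l/2}/\lambda_2$. Lemma~\ref{l:consensus} then gives
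\[
\|x_i^N-\bar x^N\|\leq\sum_{l\geq0}\|U^\dagger E_le_i\|\,\|E_lU\bx^N\|
\leq\frac C{\sqrt{\lambda_2}}\sum_{l\geq0}2^{-l/4}(l+1)^2\leq Cn .
\]

In both cases, the descent lemma on the ball shows that every trial value
$t\leq\delta_L/L$ passes \eqref{test}. Hence $\tau_k\geq\tau_{\min}$ by induction,
and the residual bound follows from \eqref{fejer}.
\end{proof}

\section{A lower bound on the radius}\label{s:lower}

We first find problems for which the continuous-time limit of the algorithm carries
an agent to distance $c\sqrt H$. We then add terms that make the linesearch follow
this trajectory and stall once the agent is far away.

\subsection{Excursions in continuous time}

For $f=0$ and a convex function $h^0(\bx)=\sum_ih_i^0(x_i)$ with Lipschitz gradient,
consider
\begin{equation}\label{flow}
\dot\bz=-\cT\bz,\qquad\bz(0)=0,\qquad\cT(\bx,\by)=(\nabla h^0(\bx)+U\by,\,-U\bx).
\end{equation}
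Since $\cT$ is monotone, the distance between two solutions of the differential
equation is nonincreasing. Comparing a solution with its time shifts shows that
$\|\cT\bz(t)\|$ is nonincreasing too. Let $a_i$ denote the first coordinate of
$x_i$, and let $\bar a$ be the mean of the $a_i$.

The example for the complete network below is a dissipative relative of the
coupled-oscillator model of quantum search of Grover and Sengupta \cite{GS}, in
which energy concentrates on a single oscillator.

\begin{lemma}\label{l:flow}
There is an absolute constant $c_0>0$ such that, for every $W$, there are convex
functions $h_i^0$ on $\R^3$ with the following properties.
\begin{enumerate}
\item Each $h_i^0$ is $G_i$-Lipschitz with $2$-Lipschitz gradient,
$\sum_iG_i^2\leq n$, and $0$ minimises $\sum_ih_i^0$.
\item For some agent $v$, some $T\leq5H$ and some $R\geq c_0\sqrt H$, the solution
of \eqref{flow} satisfies $a_v(T)=R$, and $\bar a(t)\leq R/4$ for all $t\geq0$.
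\end{enumerate}
On the ring and on the complete network, one can take $G_i\leq1$ for all $i$.
\end{lemma}

\begin{proof}
\emph{General networks.} Let $h_i^0(x)=-u_i\langle e_1,x\rangle$, where
$u\perp\mathbf1$. Then $a(t)=U^\dagger\sin(tU)u$ and $\bar a=0$. Let $v$ attain the
maximum in \eqref{H}. For $\lambda\geq\lambda_2$, the mean of
$\sin^2(t\sqrt\lambda)$ over $[0,\lambda_2^{-1/2}]$ is at least $1/4$. Hence
$\|U^\dagger\sin(TU)e_v\|^2\geq H/(4n)$ for some
$T\leq\lambda_2^{-1/2}\leq\sqrt H$. Choosing $u$ of norm $\sqrt n$ in the direction
of $U^\dagger\sin(TU)e_v$ gives $a_v(T)\geq\sqrt H/2$.

\emph{The ring.} Take $u_i=\cos(2\pi i/n)$, $v=n$ and $T=\pi/(2\sqrt{\lambda_2})$.
Then $a_v(T)=\lambda_2^{-1/2}$, which is of order $\sqrt H$.

\emph{The complete network.} If $n<2^{16}$, scale the first example by $2^{-8}$.
Otherwise, let $v=n$, and let $\phi_1,\dots,\phi_{n-1}\in\R^2$ be unit vectors with
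sum zero. For $(a,w)\in\R\times\R^2$, define
\[
h_n^0=0,\qquad
h_i^0(a,w)=-\langle\phi_i,w\rangle
+\frac12\Big(a+\frac{\langle\phi_i,w\rangle}{\sqrt n}\Big)^2\quad(i<n).
\]
The sum is minimised at $0$, and $\cT$ has a zero $(0,\hat\by)$ with
$\|\hat\by\|^2=2(n-1)$. Hence $\|\bx(t)\|^2\leq2(n-1)$. The solution of \eqref{flow}
has the form $x_n=(a_n,0)$ and $x_i=(a,s\phi_i)$ for $i<n$, because $\nabla h^0$ and
$U$ preserve this form. Put $b=a+s/\sqrt n$ and $\Delta=a_n-\bar a$. The bound on
$\|\bx(t)\|$ gives
\begin{equation}\label{apriori}
|b|\leq2,\qquad|\bar a|\leq\sqrt2,\qquad|\Delta|\leq\sqrt{2n}.
\end{equation}

Let $\mathcal L$ denote the Laplace transform at $p$, where
$\operatorname{Re}p>0$, and set $q=p/(p^2+\frac12)$. Equation \eqref{flow} becomes
$(p+U^2/p)\mathcal L\bx=-\mathcal L\nabla h^0(\bx)$. Here $U^2$ is $0$ on
$\R\mathbf1$ and $\frac12$ on its orthogonal complement. Therefore
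\[
\mathcal Ls=q\Big(\frac1p-\frac{\mathcal Lb}{\sqrt n}\Big),\qquad
\mathcal La=-\Big(\frac{1-1/n}p+\frac qn\Big)\mathcal Lb,\qquad
\mathcal L\Delta=\Big(1-\frac1n\Big)q\,\mathcal Lb .
\]
Using $\mathcal Lb=\mathcal La+\mathcal Ls/\sqrt n$, we find
\[
\Big(p+1-\frac1n+\frac{2pq}n\Big)\mathcal L\Delta
=\Big(1-\frac1n\Big)\frac{q^2}{\sqrt n}.
\]
At $p=1/n+\mathrm i/\sqrt2$, we have $|p|\leq1$ and $n/2\leq|q|\leq n$, so
$|\mathcal L\Delta|\geq n^{3/2}/24$. On the other hand, by \eqref{apriori},
\[
|\mathcal L\Delta|\leq n\max_{t\leq5n}|\Delta(t)|+ne^{-5}\sqrt{2n}.
\]
Thus $|\Delta(T)|\geq\sqrt n/32$ for some $T\leq5n\leq5H$. After reflecting the
first coordinate if necessary, we obtain
\[
a_n(T)\geq\sqrt n/32-\sqrt2\geq\max\{4\sqrt2,\sqrt n/64\}.
\]
By \eqref{apriori}, replacing $\frac12(\cdot)^2$ by $\hub_{2,1}(|\cdot|)$ does not
change the trajectory, and it makes each $h_i^0$ $4$-Lipschitz. Scaling by $1/4$
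finishes the proof.
\end{proof}

\subsection{Steering the linesearch}

\begin{assumption}\label{a:growth}
The growth factor $\alpha_k$ is a function of $k$ and $\tau_0,\dots,\tau_{k-1}$.
\end{assumption}

This covers the extreme choices $\alpha_k=1$ and
$\alpha_k=\sqrt{1+\gamma\theta_{k-1}}$, and every prescribed schedule between them.

\begin{theorem}[Necessary radius]\label{th:lower}
There are constants $c,C>0$, depending only on $\tau_0,\rho,\delta_K,\delta_L$, with
the following property. For every mixing matrix, every growth rule satisfying
Assumption~\ref{a:growth} and every integer $N\geq1$, there is a problem with
$f_i=0$, in dimension $d\leq C(H^3+\log N)$, such that
\begin{enumerate}
\item it is $(c\sqrt H,CH^4)$-regular, and uniformly so on the ring and on the
complete network;
\item every $\nabla h_i$ is $CH^5N$-Lipschitz on $\R^d$;
\item during $N$ consecutive iterations, $\tau_k\leq1/N$ and one agent is at distance
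at least $c\sqrt H$ from $x^0$;
\item $\res_k\geq c$ for all $k\leq N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set
\[
g=\frac{1-\rho}{400},\qquad\nu=\frac gH,\qquad\sigma=\frac{\eta_1}H,\qquad
\tau_*=\frac{\eta_2}{H^2},\qquad\varepsilon=\frac{\tau_*}{N+1}.
\]
The constant $\eta_1$ is chosen small in terms of the algorithm parameters. Then
$\eta_2\leq\min\{\tau_0,\sqrt{\delta_K},\delta_L/4\}$ is chosen small in terms of
these and $\eta_1$. Constants in $O(\cdot)$ do not depend on $\eta_1,\eta_2$,
whereas $c$ and $C$ may. We use $n\leq2H$ throughout.

We prescribe the stepsizes and iterates first, and verify afterwards that the
algorithm produces them. For an index $K$ defined in Step~1, let $\tau_k$ be the
first trial value that is at most $\tau_*$ if $k\leq K$, and at most $\varepsilon$
if $k>K$. By Assumption~\ref{a:growth}, this defines the stepsizes without reference
to the objective. By induction, they lie in $(\rho\tau_*,\tau_*]$ and in
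$(\rho\varepsilon,\varepsilon]$, respectively. The trial values to be rejected
satisfy $t\geq\tau_k/\rho$, and also $t\leq2\tau_*$ if $k\geq2$. Since $f=0$,
\begin{equation}\label{parabola}
\bx^k(t)=\bx^k+\frac t{\tau_k}(\bx^{k+1}-\bx^k)-t(t-\tau_k)U^2\bx^k .
\end{equation}
The variable will consist of three blocks, called the base, the brake and the trap.

\medskip\noindent\emph{Step 1: the base.}
Scale the functions of Lemma~\ref{l:flow} by $g$, so that now $R\geq gc_0\sqrt H$.
Add a fourth coordinate, and give all agents the same function of it. Its derivative
is $-\nu$ on $(-\infty,\frac14]$, affine on $[\frac14,\frac12]$, and $0$ on
$[\frac12,\infty)$. Up to time $6H$, this coordinate moves in consensus with speed
$\nu$, both for the flow and for the algorithm. We keep the notation $h^0$ and $\cT$
for the resulting problem on $\R^4$. The operator $\cT$ is $3$-Lipschitz. By
\eqref{Hfacts} and the monotonicity of $\|\cT\bz(t)\|$,
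\begin{equation}\label{speed}
\tfrac34R\sqrt{n/H}\leq\|\cT\bz(t)\|\leq g\sqrt{2n}\qquad(0\leq t\leq T).
\end{equation}

Run \eqref{update} on this problem from $0$, with the stepsizes given by the
threshold $\tau_*$, and put $t_k=\sum_{l<k}\tau_l$. One step from $\bz^k$ and the
flow from $\bz^k$ over time $\tau_k$ both equal
$\bz^k-\tau_k\cT\bz^k+O(\tau_k^2\|\cT\bz^k\|)$. As the flow is nonexpansive, the
error $E_k=\|\bz^k-\bz(t_k)\|$ satisfies
$E_{k+1}\leq E_k+O(\tau_k^2(\sqrt n+E_k))$. Hence
\begin{equation}\label{error}
E_k=O(\sqrt n\,H\tau_*)=O(\eta_2)\qquad\text{whenever }t_k\leq T .
\end{equation}
Let $\nu_k=\|p_k\|/\sqrt n$ for this run. Then $|\nu_{k+1}-\nu_k|=O(\tau_*)$. For
small $\eta_2$, it follows that, up to time $T$,
\begin{equation}\label{nu}
\nu\leq\nu_k\leq2g,\qquad\nu_{k+1}\leq2\nu_k .
\end{equation}

Let $a^k$ be the first coordinate of agent $v$, and put $\omega=R/(20H)$. Let $K$ be
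the first index with $a^{K+1}\geq R/2+\omega t_{K+1}$. By \eqref{error},
$a^k\geq3R/4$ at the last $t_k\leq T$. So $K$ exists, $t_{K+1}\leq T$ and
$1\leq K\leq CH^3$. With $P=a^{K+1}$, the minimality of $K$ gives
\begin{equation}\label{gap}
P\geq R/2,\qquad P-a^l\geq\omega\tau_K\quad(l\leq K).
\end{equation}
Note that $\sigma/\omega=O(\eta_1)$ and $\sigma/\nu=O(\eta_1)$.

\medskip\noindent\emph{Step 2: the brake.}
This block is $\R^K$. Put $b_k=\delta_L\tau_k\nu_k/9$, so that $b_{k+1}\leq4b_k$ for
$k<K$. For every agent, prescribe the position $w^k=b_ke_k$ if $k\leq K$, and
$w^k=0$ if $k>K$. For $k\leq K$, the vector $g^k=(w^k-w^{k+1})/\tau_k$ has norm at
most $1/4$, and
\[
\langle g^k,z-w^k\rangle\leq-b_k^2/\tau_k\qquad
\text{for all }z\in\{0\}\cup\{w^l:l\neq k\}.
\]
Let $\chi_1$ be given by Lemma~\ref{l:interp} with $G=1/4$, $Z=\{0\}$ and
$\mu_1=\min_{k\leq K}b_k^2/\tau_k\geq cH^{-4}$. Give every agent the function
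$\chi_1+\chi_1'$ of this block, where
\[
\chi_1'=\hub_{1/2,\Lambda}\circ\dist(\cdot,\R^K_+),\qquad
\Lambda=\frac1{(1-\rho)\min_{k\leq K}b_k}\leq CH^3 .
\]
The block stays in consensus, and $\chi_1'$ vanishes at each $w^k$. Thus the
prescribed positions obey \eqref{update}.

\medskip\noindent\emph{Step 3: the trap.}
Choose unit vectors $\psi_{K+1},\dots,\psi_{K+N+2}$ in dimension $O(\log(N+2))$
whose pairwise inner products lie in $[0,(1-\rho)/4]$. By Hoeffding's inequality,
normalised indicator encodings of random words of length $O(\log(N+2))$ over
$\lceil8/(1-\rho)\rceil$ letters have this property with positive probability. Denote
the variable of this block by $q$. All agents have $q=\sigma\varepsilon\psi_{K+1}$
for $k\leq K+1$.

For $K<k\leq K+N+2$, prescribe the coordinates $(a,q)$ of agent $v$ to be
\[
X^k=(P,\ \sigma\varepsilon\psi_k).
\]
Update all other primal entries, and all dual entries, by \eqref{update} for the
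functions defined so far. For $K<k\leq K+N+1$, let $g^k=(g_a^k,g_q^k)$ be the vector
that must be added to the gradient of agent $v$ for \eqref{update} to produce
$X^{k+1}$.

These steps have total length at most $\tau_*$. By the discrete Gronwall inequality,
the base part of $\bz^k$ stays within $O(\sqrt n\,\tau_*)$ of that of $\bz^K$, and
the trap part has norm $O(\sqrt n\,\sigma\varepsilon)$. Consequently,
$\|U\bx^k\|=O(\sqrt n)$ and
\[
g_a^k=\frac{P-a^K}{\tau_K}+O(\sqrt n\,\tau_*),\qquad
g_q^k=\frac{\sigma\varepsilon}{\tau_k}(\psi_k-\psi_{k+1})+O(\sqrt n\,\sigma\varepsilon).
\]
By \eqref{nu} and \eqref{gap}, for small $\eta_2$ we have
$\omega/2\leq g_a^k=O(\sqrt n)$ and $\|g_q^k\|\leq3\sigma/\rho$.

Let $Z$ consist of the earlier points $(a^l,\sigma\varepsilon\psi_{K+1})$,
$l\leq K$, and the ball of radius $R/4$ about $(0,\sigma\varepsilon\psi_{K+1})$.
Since $\langle\psi_k-\psi_{k+1},\psi_l-\psi_k\rangle\leq-\frac12$ for $l\neq k$, we
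obtain
\[
\langle g^k,z-X^k\rangle\leq
\begin{cases}
-\sigma^2\varepsilon/2+O(\sqrt n\,\sigma^2\varepsilon^2)&\text{if }z=X^l,\ l\neq k,\\
-\rho\omega^2\tau_*/2+6\sigma^2\varepsilon/\rho&\text{if $z$ is an earlier point},\\
-\omega R/8+(3\sigma/\rho)(R/4+2\sigma\varepsilon)&\text{if $z$ lies in the ball}.
\end{cases}
\]
For small $\eta_1$ and $\eta_2$, each bound is at most $-\mu_2$, where
$\mu_2=\sigma^2\varepsilon/4$. Let $\chi_2$ be the function given by
Lemma~\ref{l:interp} for the pairs $(X^k,g^k)$. Its gradient is
$(CH^3/\varepsilon)$-Lipschitz. For a constant $C_1$ chosen in Step~5, define also
\[
\chi_2'=\frac{C_1H^3}\varepsilon\dist^2(\cdot,S),\qquad
S=\{(a,q):\langle\psi_k,q\rangle\geq a-P\text{ for all }k\}.
\]
The set $S$ contains every $X^k$, and it contains $Z$ by \eqref{gap}. Add
$(\chi_2+\chi_2')(a,q)$ to the objective of agent $v$. This completes the definition
of $h$, and all prescribed iterates now obey \eqref{update}.

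\medskip\noindent\emph{Step 4: the prescribed stepsizes are accepted.}
The functions $\chi_1'$ and $\chi_2'$ vanish at all prescribed iterates, so they
contribute nothing to \eqref{test} at $t=\tau_k$. Let $\Delta_k$ be the base part of
$\bx^{k+1}-\bx^k$. The base contributes at most
$\tau_k\|\Delta_k\|^2\leq\frac{\delta_L}4\|\Delta_k\|^2$ to the left-hand side. It
therefore suffices to bound the contributions of $\chi_1$ and $\chi_2$ together by
$\frac{\delta_L}4\|\Delta_k\|^2$.

For $k\leq K$, we have $\|\Delta_k\|^2=n\tau_k^2\nu_k^2$, and $\chi_1$ contributes
at most
\[
n\big(\tau_k\mu_1/4+\|w^k-w^{k+1}\|^2\big)\leq18nb_k^2
\leq\frac{2\delta_L}9\|\Delta_k\|^2 .
\]
The function $\chi_2$ contributes nothing for $k<K$. For $k=K$, it contributes at
most $\tau_K\mu_2/4$, which is at most $\frac{\delta_L}{36}\|\Delta_K\|^2$ for small
$\eta_1$.

For $K<k\leq K+N$, the function $\chi_1$ contributes nothing, and $\chi_2$
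contributes at most
\[
\tau_k\mu_2/4+\tau_k\langle g^k,X^k-X^{k+1}\rangle\leq3\sigma^2\varepsilon^2 .
\]
The fourth coordinate ensures that $\|\Delta_k\|\geq\rho\varepsilon\nu$, so the test
holds for small $\eta_1$.

\medskip\noindent\emph{Step 5: the larger trial values are rejected.}
Every summand of $h$ is convex, so $D_h$ is bounded below by the contribution of any
subset of the summands. Let $t\geq\tau_k/\rho$ be a trial value.

Suppose that $k\leq K$. The last term in \eqref{parabola} vanishes for $k=1$. For
$k\geq2$, its norm is $O(\sqrt n\,\tau_*t)$, hence at most $\sqrt n\,\nu_kt$. Thus
$\|\bx^k(t)-\bx^k\|^2\leq5nt^2\nu_k^2$. For each agent, the $k$th brake coordinate of
the trial point is
\[
(1-t/\tau_k)b_k\leq-(1-\rho)tb_k/\tau_k .
\]
At this distance from $\R^K_+$, the value of $\chi_1'$ is at least a quarter of the
distance. Using $\nu_k\leq(1-\rho)/200$, we get
\[
tD_h(\bx^k(t),\bx^k)\geq\frac{(1-\rho)\delta_L}{36}nt^2\nu_k
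>\frac{5\delta_L}2nt^2\nu_k^2 ,
\]
so \eqref{test} fails.

Suppose that $K<k\leq K+N$. Then $\varepsilon<t\leq2\tau_*$ and
$\|\bx^k(t)-\bx^k\|^2=O(Ht^2)$. By \eqref{parabola}, for small $\eta_2$ the trial
point $(a,q)$ of agent $v$ satisfies
\[
a-P-\langle\psi_k,q\rangle\geq\tfrac34(1-\rho)\sigma t-O(\sqrt n\,\tau_*t)
\geq\tfrac12(1-\rho)\sigma t .
\]
Its distance from $S$ is therefore at least $(1-\rho)\sigma t/3$. Hence
$tD_h(\bx^k(t),\bx^k)\geq C_1(1-\rho)^2\eta_1^2Ht^2/9$, and \eqref{test} fails if
$C_1$ is large enough.

By induction on $k$, the algorithm performs the prescribed steps for all
$k\leq K+N$.

\medskip\noindent\emph{Step 6: conclusion.}
The starting point is $x^0=(0,w^1,\sigma\varepsilon\psi_{K+1})$. The point with base
part $(0,0,0,\frac12)$, brake part $0$ and the same trap part minimises
$\sum_ih_i^0$ and all the added functions. So it is a solution, and its distance from
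$x^0$ is at most one.

On $B(x^0,R/4)$, the functions $\chi_2$ and $\chi_2'$ vanish. There
$\|\nabla h_i\|^2\leq g^2G_i^2+\nu^2+(3/4)^2$, and $\nabla h_i$ is $CH^4$-Lipschitz.
This proves (i). Since $H^3/\varepsilon\leq CH^5N$, we obtain (ii). Statement (iii)
holds for $K<k\leq K+N$.

For $k\leq K$, the bound $\res_k\geq c$ follows from \eqref{speed} and
\eqref{error}. For $K<k\leq K+N$, the first coordinate of agent $v$ exceeds the mean
by at least $R/4-O(\eta_2)\geq R/5$. Then $\|U\bx^k\|\geq c\sqrt n$ by
\eqref{Hfacts}. This proves (iv).
\end{proof}

\begin{corollary}[Exponential iteration count]\label{c:exp}
Under Assumption~\ref{a:growth}, on every network there is a
$(c\sqrt H,CH^4)$-regular problem with $f_i=0$ and $d\leq CH^3$ such that
\begin{enumerate}
\item for every $r>0$, each $\nabla h_i$ is $CH^4e^r$-Lipschitz on $B(x^0,r)$;
\item $\res_k\geq c$ for all $k\leq e^{c\sqrt H}/H$.
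\end{enumerate}
Here $c,C>0$ depend only on $\tau_0,\rho,\delta_K,\delta_L$. The iteration count is
$\exp(\Omega(\sqrt n))$ on the complete network and $\exp(\Omega(n))$ on the ring,
and in these two cases the problem is uniformly regular.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:lower} with $N=\lceil e^{c\sqrt H}/H\rceil$. For
$r\leq c\sqrt H$, use part (i) of the theorem. For larger $r$, use part (ii) and
$H^5N\leq CH^4e^{c\sqrt H}$.
\end{proof}

\begin{remark}
We record the scope of these results.
\begin{enumerate}
\item Theorems~\ref{th:upper} and~\ref{th:lower} determine the radius up to a
constant factor on rings and on all families of networks with bounded $\kappa$. In
general, they leave a factor $\log^2(2\kappa)$. We do not claim that the powers of
$H$ and $L$ are optimal.
\item The lower bound concerns the algorithm, and not every method for
\eqref{problem}. If a bound on $\|\hat x-x^0\|$ is known in advance, then adding the
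indicator of a suitable ball to each $f_i$ prevents the excursion.
Corollary~\ref{c:exp} shows that omitting such a safeguard can be exponentially
costly.
\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{s:conclusion}

For normalised problems, an iteration bound for the summation linesearch of
\cite{ADT} requires control of the gradients at distance of order $\sqrt H$ from the
starting point, even though a solution lies within distance one. Up to a squared
logarithm of $\kappa$, control at that distance is also enough. It remains open
whether the logarithm is needed, and what the critical radius is for uniformly
regular problems on networks other than rings and complete networks. We have not
treated the linesearch of \cite{ADT} that takes a minimum of local stepsizes, growth
rules that use the problem data, or lower bounds in a fixed dimension.

\end{document}
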